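# One Non-Truthful Bit per Bidder: Tight Bounds for Value-Query Interpolation Mechanisms with Submodular Bidders

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an interpolation mechanism, bidders send a few non-truthful bits, and these bits select the truthful mechanism that allocates the items. With $m$ items, monotone submodular bidders and polynomially many value queries, universally truthful mechanisms cannot beat a ratio of roughly $\sqrt m$. The lower bound of Braverman, Mao and Weinberg for interpolation mechanisms is only roughly $m^{1/3}$. We ask whether this difference is real, and show that it is: one bit per bidder suffices for price of anarchy $O(m^{1/3})$ at complete-information coarse correlated equilibria, in polynomial time and without money.

More generally, suppose that $n$ bidders send $C\ge1$ bits each, and that the second phase is universally truthful and makes polynomially many value queries. Then the optimal price of anarchy is $\Theta(\min\{n,\,1+\sqrt{m/(nC)}\})$. The upper bound holds with a deterministic second phase, using arbitrarily small fines off equilibrium. In contrast, the worst-case ratio remains $\Omega(\sqrt{m/(C+\log m)})$ if the second phase is maximal-in-range, or if each first-phase strategy depends only on the bidder's own valuation.

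## 1 Introduction

A combinatorial auction divides $m$ items among $n$ bidders with private valuations $v_i$. The aim is to find disjoint bundles $S_i$ with high welfare $\sum_i v_i(S_i)$. When valuations are submodular and are accessed through value queries, the cost of truthfulness is well understood. The greedy algorithm is a 2-approximation [LLN06]. A universally truthful mechanism making polynomially many queries has ratio $\Omega(\sqrt{m/\log m})$ [Dob11, DV16], and a maximal-in-range mechanism attains this bound [QW24]. Much better ratios are possible with demand queries, where $O(\log\log m)$ is now known [RS26], or with a weaker notion of truthfulness [CTW20].

Braverman, Mao and Weinberg [BMW16] proposed confining all strategic behavior to a short opening phase. In their *interpolation mechanisms*, a non-truthful protocol selects a truthful mechanism, which is then run. If the protocol is one simultaneous round of $O(\log m)$ bits per bidder, regret minimization reaches an approximate equilibrium in polynomial time. They call such mechanisms *a priori learnable*. The single-bid auction [DMSW15] and its extension in [FFMR16] are examples, and both need demand queries.

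For value queries, [BMW16] prove that a ratio of $m^{1/3-\delta}/20$ requires $m^\delta$ first-phase bits per bidder. They take this as evidence that interpolation does not help value-query mechanisms. Their exponent is $1/3$ rather than $1/2$ because the proof takes a union bound over all first-phase transcripts. That step looks wasteful: it allows every bidder to benefit from all $nC$ bits, although she sends only $C$ of them.

Can a mechanism actually make all $nC$ bits work for every bidder at once? We show that it can. As a result, the exponent $1/3$ is correct, and one non-truthful bit per bidder gives a polynomial improvement over every universally truthful mechanism that makes polynomially many value queries.

### 1.1 Our Results

In this overview, valuations are monotone submodular, and the second phase is universally truthful and makes $\mathrm{poly}(n,m)$ value queries. Equilibria are those of the complete-information game. Define
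$$\rho(n,m,C)=\min\Big\{n,\ 1+\sqrt{\tfrac{m}{nC}}\Big\}.$$

**Price of Anarchy and Price of Stability.** For all $n$, $m$ and $C\ge1$, the best price of anarchy at coarse correlated equilibria is $\Theta(\rho(n,m,C))$, and so is the best price of stability (Corollary 2). For $C\le m$, the worst case over $n$ is $\Theta((m/C)^{1/3})$. For $C=m^\delta$, this raises the lower bound $\Omega(m^{1/3-\delta})$ of [BMW16] to $\Omega(m^{(1-\delta)/3})$ and matches it. The price of anarchy is constant once $nC\ge m$.

Our mechanism has a deterministic second phase and charges arbitrarily small fines off equilibrium. A randomized version attains the same worst case over $n$ with no payments at all. To our knowledge, the best previous bound in terms of $m$ for a priori learnable mechanisms in this model was $O(\sqrt{m/\log m})$, obtained by [QW24] with no first phase.

**Impartial Mechanisms with Advice.** An allocation rule is *impartial* if no bidder's bundle depends on her own report, a notion from [CMT08, AFPT11]. We show that an impartial rule with $O(m/r^2+n+\log m)$ bits of advice gives a $4r$-approximation (Theorem 1).

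We split the auction into $r$ markets, following the buckets and chunks of [QW24]. Describing the outcome of every market would take too many bits, so the advice gives only checksums of the outcomes. The outcome in a bidder's own market is recovered by subtracting the other outcomes from a checksum, as in hat-guessing puzzles. The same bits therefore serve all markets. A second checksum keeps the bundles disjoint even when the advice is wrong.

Hat puzzles were used to derandomize digital-goods auctions in [AFG+11]. Vaccari [Vac26] uses a public tally to detect a false report and cancel trade. Detection is not enough here, because our second phase must be truthful for incorrect advice too.

To obtain the advice, we have each bidder predict a few bits that depend only on the other bidders' valuations. Cross-reporting enforced by small fines or lotteries is a classical device of implementation theory [Mas99, AM92]. The view of an equilibrium as a nondeterministic certificate is due to Roughgarden [Rou14].

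**Private Strategies and Maximal-in-Range Mechanisms.** Two features of the construction are necessary. Equilibrium messages depend on other bidders' valuations, and the second phase is not maximal-in-range. If either feature is dropped, the worst-case ratio is $\Omega(\sqrt{m/(C+\log m)})$ (Corollary 3). This applies in particular to the approximation ratio as defined in [BMW16], and to Bayes–Nash equilibria with independent priors.

### 1.2 Discussion and Future Work

Our results distinguish what a short protocol can communicate from what its equilibria can contain. A bidder cannot compute her equilibrium message from her own valuation, but she learns it quickly from her payoffs in repeated play.

This distinction affects an observation in Section 2.2 of [BMW16], which says that price of anarchy $\alpha$ implies approximation ratio $\alpha$. For complete-information equilibria, that implication fails. With $n=m$ and $C=1$, our mechanism has constant price of anarchy and approximation ratio $\Omega(\sqrt{m/\log m})$. The price of anarchy lower bounds of [BMW16] do not need the implication, since their arguments apply however the transcript is chosen.

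Our mechanism establishes what is possible in the model, but it is not a simple auction format. It would be interesting to find a natural format with the same guarantee, or a deterministic second phase that needs no fines. Our lower bounds do not cover second phases that are only truthful in expectation.

## 2 Preliminaries

Valuations $v_i:2^{[m]}\to\mathbb R_{\ge0}$ are monotone and submodular, with $v_i(\emptyset)=0$. Utilities are quasi-linear, and $\mathrm{OPT}$ is the optimal welfare. We assume $m\ge2$ and take logarithms in base 2. A *value query* returns $v_i(S)$ for a given $i$ and $S$. Running times count queries and arithmetic operations on values as single steps.

A deterministic mechanism is *truthful* if reporting her true valuation is always optimal for each bidder, on the whole domain of monotone submodular valuations. A *universally truthful* mechanism is a distribution over such mechanisms. A *maximal-in-range* (MIR) mechanism maximizes welfare over a fixed set of allocations.

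The *greedy algorithm* takes the items in a fixed order and gives each to a bidder with the largest marginal value, breaking ties by smallest index. It obtains at least $\mathrm{OPT}/2$ [LLN06].

**Observation 1.** *Suppose a set $G$ of bidders wins the items $M$ under the greedy algorithm. Then running the algorithm on only $G$ and $M$ gives each member of $G$ the same bundle.*

*Proof.* Use induction over the items of $M$. When an item is considered, the members of $G$ hold the same bundles in both runs. Its winner in the full run belongs to $G$, so she also wins it in the restricted run. ∎

### 2.1 Interpolation Mechanisms

**Definition 1.** A *$(C,Q)$-mechanism* has two phases. Phase one is a blackboard protocol in which each bidder sends at most $C\ge1$ bits. Once the designer's coins are fixed, each transcript selects a deterministic truthful mechanism that makes at most $Q$ value queries. Phase two runs the selected mechanism.

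For fixed coins there are at most $2^{nC}$ transcripts. As in [BMW16], bidders report truthfully in phase two.

### 2.2 Price of Anarchy, Price of Stability and Private Strategies

Each profile $v$ defines a complete-information game whose actions are the phase-one strategies. A *coarse correlated equilibrium* is a distribution over action profiles from which no bidder gains by switching to a fixed action. This notion includes Nash and correlated equilibria. The *price of anarchy* is the supremum over $v$ of $\mathrm{OPT}$ divided by the expected welfare of the worst equilibrium. The *price of stability* uses the best equilibrium instead.

Phase-one strategies are *private* if each depends only on the bidder's own valuation, the transcript so far, and randomness independent of $v$. The *approximation ratio* of [BMW16] is the best worst-case guarantee attainable with private strategies.

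## 3 Impartial Mechanisms with Advice

This section treats the first phase as advice from someone who knows $v$. An impartial rule with zero payments is truthful, so we want a rule that is feasible and impartial for every advice string.

**Theorem 1.** *There is an absolute integer constant $c$ with the following property. For all $n,m$ and integers $1\le r\le m$, there are deterministic allocation rules $F_z$, indexed by strings $z$ of a fixed length at most $c\,(m/r^2+n+\log m)$, and an encoder $v\mapsto z(v)$, such that:*

- *for every $z$, the rule $F_z$ is impartial and always outputs disjoint bundles;*
- *for every monotone submodular profile $v$, the allocation $F_{z(v)}(v)$ has welfare at least $\mathrm{OPT}/(4r)$.*

*The rules and the encoder run in polynomial time with value queries.*

### 3.1 Splitting into Markets

Let $b=\lceil 2m/r^2\rceil$. A *seed* is a triple $(f,h,\tau)$. Here $\tau\in\mathbb Z_r$, and
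$$f:[n]\to\mathbb Z_r,\qquad h=(h_1,h_2):[m]\to\mathbb Z_r\times[b]$$
come from explicit universal hash families of polynomial size [CW79]. Universality means that, under a random member of the family, two distinct inputs collide with probability at most the reciprocal of the range size.

A seed defines $r$ *markets*. Market $g$ contains the bidders $i$ with $f(i)+\tau=g$, and the $b$ *lots* $h^{-1}(g,1),\dots,h^{-1}(g,b)$. Each lot is a set of items, possibly empty, and is treated as indivisible. The induced valuations on lots are monotone submodular.

**Lemma 1.** *For a uniformly random seed, running the greedy algorithm in every market gives expected welfare at least $\mathrm{OPT}/(4r)$.*

*Proof.* Fix an optimal allocation $(O_i)$. Call an item $j\in O_i$ *clean* if there is no $j'\in O_{i'}$ with $i'\ne i$, $f(i')=f(i)$ and $h(j')=h(j)$. By a union bound, $j$ fails to be clean with probability at most $m\cdot\frac1r\cdot\frac1{rb}\le\frac12$.

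Call $j$ *good* if it is clean and $h_1(j)=f(i)+\tau$. Since $\tau$ is uniform and independent of $(f,h)$, each $j\in O_i$ is good with probability at least $1/(2r)$.

A lot cannot contain good items of two different bidders, since those bidders would have the same value of $f$ and the items would not be clean. We can therefore give each bidder all lots containing her good items. These lots lie in her market.

For $j\in O_i$, let $w_j$ be the marginal value of $j$ given the earlier items of $O_i$. Then $\sum_{j\in O_i}w_j=v_i(O_i)$, and submodularity gives $v_i(T)\ge\sum_{j\in T}w_j$ for all $T\subseteq O_i$. So this allocation has expected welfare at least $\mathrm{OPT}/(2r)$. The greedy algorithm loses at most a further factor of 2 in each market. ∎

### 3.2 Recovering the Greedy Allocation from Checksums

The advice length in the next lemma does not grow with the number of markets.

**Lemma 2.** *Fix a seed. There is a family of feasible impartial rules, indexed by $O(n+b)$ bits, such that for every $v$ one of them outputs the greedy allocation of every market. The rules and the correct index are computable in polynomial time with value queries.*

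*Proof.* **The advice.** Run the greedy algorithm in every market. In each market that has bidders, list them by index. Choose a root such that the bidders before her win at most half of the lots, and so do the bidders after her. Recurse on the two sides, each with the lots it wins. This produces one binary search tree per market. Given the seed, two bits per node describe the whole forest: in preorder, record which children each node has.

For a bidder $u$, let $G_u$ be the set of bidders in her subtree, including $u$, and let $M_u$ be the lots they win. Let $U_d$ be the set of bidders at depth $d$, across all markets. For $u\in U_d$ we have $|M_u|\le b/2^d$. In particular, bidders at depth greater than $D=\lfloor\log b\rfloor$ win nothing.

Define the *label* $x_u\in\{0,\dots,3^{|M_u|}-1\}$ by its base-3 digits. There is one digit for each lot of $M_u$, in the fixed order. It records whether that lot goes to the left subtree, to $u$, or to the right subtree. The advice consists of the forest and the integers
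$$\sigma_d=\sum_{u\in U_d}x_u,\qquad \sigma'_d=\sum_{u\in U_d}u\cdot x_u\qquad(0\le d\le D),$$
where bidders are identified with their indices in $[n]$. Both sums are less than $n^23^{b/2^d}$. The total length is therefore at most
$$2n+\sum_{d=0}^{D}2\big\lceil\log\big(n^23^{b/2^d}\big)\big\rceil=O\big(n+b+\log(2n)\log(2b)\big)=O(n+b).$$

**The rule.** Now take arbitrary advice and arbitrary reports. If the advice does not describe a valid forest, allocate nothing. Otherwise compute each bidder's bundle in a separate run.

Suppose bidder $i$ has depth $e$. If $e>D$, she receives nothing. Otherwise let $i_0,\dots,i_e=i$ be the path from her root to her. For every root $u$, let $\hat M_u$ be all the lots of its market. For $d=0,\dots,e$, do the following.

1. For each $u\in U_d\setminus\{i_d\}$, run the greedy algorithm on bidders $G_u$ and lots $\hat M_u$. Let $\hat x_u$ be the resulting label.
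2. Set $\hat x_{i_d}=\sigma_d-\sum_{u\in U_d\setminus\{i_d\}}\hat x_u$.
3. Check that $0\le\hat x_{i_d}<3^{|\hat M_{i_d}|}$ and that $\sum_{u\in U_d}u\,\hat x_u=\sigma'_d$. If either check fails, stop and give $i$ nothing.
4. For each $u\in U_d$, split $\hat M_u$ into three parts according to $\hat x_u$. Reserve the middle part for $u$. The other two parts become the sets $\hat M$ of her children. A part meant for an absent child is discarded.

If every check passes, $i$ receives the part reserved for her.

**Impartiality.** At each depth $d\le e$, the only subtree containing $i$ is the one rooted at $i_d$. Step 1 skips that subtree, so the run for $i$ never queries $v_i$.

**Feasibility.** Suppose distinct bidders $i$ and $i'$, at depths $e\le e'$, both pass all their checks. We claim that their runs use the same sets $\hat M_u$ and labels $\hat x_u$ at every depth $d\le e$.

The sets agree at depth 0. Suppose they agree at depth $d$, and let $\delta_u$ be the difference between the two runs' labels for $u$. By step 1, $\delta_u=0$ for $u\notin\{i_d,i'_d\}$. Both runs satisfy both checksums, so
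$$\sum_{u\in U_d}\delta_u=0,\qquad\sum_{u\in U_d}u\,\delta_u=0.$$
A vector with at most two nonzero entries that satisfies these equations is zero. Hence the labels agree at depth $d$, and the sets agree at depth $d+1$. This proves the claim.

It follows that $i$ receives exactly the part reserved for her in the run for $i'$. Parts reserved within one run are disjoint, so the two bundles are disjoint.

**Correctness.** Suppose the advice was computed from the reported profile, and that $\hat M_u=M_u$ for all $u\in U_d$. This holds for $d=0$. By Observation 1, step 1 finds the true labels. Step 2 then finds the true label of $i_d$, both checks pass, and $\hat M_u=M_u$ holds at depth $d+1$. By induction, every bidder receives her greedy bundle. ∎

*Proof of Theorem 1.* The encoder tries all of the polynomially many seeds and keeps the first one with the largest total greedy welfare. By Lemma 1, this welfare is at least $\mathrm{OPT}/(4r)$. It outputs the seed, which takes $O(\log n+\log m)$ bits, followed by the advice from Lemma 2. The rule $F_z$ reads the seed and applies Lemma 2. It allocates nothing if the seed is invalid. ∎

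## 4 Value-Query Interpolation Mechanisms

We now have the bidders supply the advice themselves.

**Theorem 2.** *For monotone submodular bidders and all $n,m$ and $C\ge1$, the following interpolation mechanisms exist. In both, phase one is a single simultaneous round of $C$ bits per bidder, and phase two runs in polynomial time with $\mathrm{poly}(n,m)$ value queries.*

1. *For every $\varepsilon>0$, a mechanism with a deterministic truthful second phase and price of anarchy $O(\rho(n,m,C))$ at coarse correlated equilibria. Utilities are always at least $-\varepsilon$, and are nonnegative at equilibrium.*
2. *A mechanism with a universally truthful second phase and no payments, in which every coarse correlated equilibrium has expected welfare $\Omega(\mathrm{OPT}/\rho(p,m,C))$. Here $p\ge1$ is the number of bidders whose valuations are not identically zero.*

Call a number $p$ of bidders *large* if $p\ge p_0$ and $p^3C\ge m$, where $p_0$ is an absolute constant chosen below. If $p$ is not large, then either $p<p_0$ or $p<\sqrt{m/(pC)}$. In both cases $p=O(\rho(p,m,C))$, so allocating all the items as one bundle will suffice. If $p$ is large, then $1+\sqrt{m/(pC)}\le2\rho(p,m,C)$.

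**Lemma 3.** *Let $P$ be a set of $p$ bidders, with $p$ large. There are a feasible allocation rule $\Phi(y,v)$, taking messages $y_i\in\{0,1\}^C$ and valuations $v_i$ for $i\in P$, and targets $t_i(v)\in\{0,1\}^C$, such that:*

- *the bundle $\Phi_i(y,v)$ depends on neither $y_i$ nor $v_i$;*
- *the target $t_i(v)$ does not depend on $v_i$;*
- *$\Phi(t(v),v)$ is an $O(\rho(p,m,C))$-approximation to the optimal welfare of $P$.*

*The rule and the targets are computable in polynomial time with value queries.*

*Proof.* Take $c$ from Theorem 1. Set $\kappa=72c$ and $r=\lceil\sqrt{\kappa m/(pC)}\,\rceil$. We take $p_0\ge9\kappa$, which ensures $r\le m$.

Divide $P$ by index into three nearly equal *committees* $P_0,P_1,P_2$, with subscripts taken modulo 3. Divide each committee into $\kappa$ nonempty *teams* of at most $\lceil p/\kappa\rceil$ bidders. Apply Theorem 1 to each team separately, offering it all the items.

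The *score* of a committee is the largest welfare that any of its teams obtains. Its *proposal* consists of the index of the first such team and that team's advice. One of the $3\kappa$ teams holds at least a $1/(3\kappa)$ share of the optimal welfare of $P$. So the highest score is a $12\kappa r$-approximation, and $12\kappa r=O(\rho(p,m,C))$.

Let $s_\ell$ consist of the proposal of $P_{\ell+1}$ and one bit saying which of $P_{\ell+1}$ and $P_{\ell+2}$ has the higher score. Ties are broken by a fixed order on the committees. The string $s_\ell$ does not depend on any valuation in $P_\ell$. Since $m\le(pC)^3$, its length is at most
$$1+\lceil\log\kappa\rceil+c\Big(\frac m{r^2}+\Big\lceil\frac p\kappa\Big\rceil+\log m\Big)\le\frac{pC}{36}+O(\log(pC)).$$
For a sufficiently large constant $p_0$, this is at most $pC/18\le C\lfloor p/9\rfloor$. Pad $s_\ell$ to length $C\lfloor p/9\rfloor$.

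Inside each committee $P_\ell$, fix three disjoint *panels* of $\lfloor p/9\rfloor$ bidders. Each panel is meant to spell out $s_\ell$, so the target of a panel member is her own $C$-bit piece of $s_\ell$. A bidder on no panel has target $0^C$. This gives the second property.

To compute $\Phi_i(y,v)$, ignore the panel containing $i$, if there is one. If two remaining panels of the same committee disagree, give $i$ nothing. Otherwise the remaining panels determine strings $\hat s_0,\hat s_1,\hat s_2$. If these strings say that some committee $P_\ell$ wins both of its comparisons, read a team $T\subseteq P_\ell$ and advice $z$ from $\hat s_{\ell-1}$. If $i\in T$, give her the bundle she receives under $F_z(v_T)$. In every other case give her nothing.

This computation never reads $y_i$, and $F_z$ is impartial, so the first property holds.

For feasibility, note that two bidders together ignore at most two panels. So in each committee there is a panel that both of them read. If both receive items, they have recovered the same three strings. Their bundles then come from the same allocation $F_z(v_T)$ and are disjoint.

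Finally, if $y=t(v)$, the rule carries out the proposal with the highest score. This gives the third property. ∎

*Proof of Theorem 2.* **Part 1.** If $n$ is not large, ignore phase one and sell the grand bundle in a second-price auction. This is an $n$-approximation.

Otherwise apply Lemma 3 with $P=[n]$. On transcript $y$ and reports $v$, allocate $\Phi(y,v)$, and charge bidder $i$ a fine of $\varepsilon$ if $y_i\ne t_i(v)$. Neither her bundle nor her payment depends on her report. So phase two is truthful for every $y$.

In the game defined by $v$, changing any other message to $t_i(v)$ raises bidder $i$'s utility by exactly $\varepsilon$, whatever the others send. Every coarse correlated equilibrium therefore puts all its mass on $t(v)$. No fines are paid there, and Lemma 3 gives the welfare bound.

**Part 2.** Let $P$ be the set of bidders who report $v_i([m])>0$, and let $p=|P|$. Bidders outside $P$ receive nothing, and their messages are ignored. If $P$ is nonempty, toss a fair coin.

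- On heads, allocate $\Phi(y,v)$ among $P$ if $p$ is large, and allocate nothing otherwise.
- On tails, let $i$ be the first member of $P$ in a uniformly random ordering of $[n]$. Give her all the items, unless $p$ is large and $y_i\ne t_i(v)$. In that case allocate nothing.

Fix the coins, the transcript and the other reports. All nonzero reports give bidder $i$ the same bundle, and the zero report gives her nothing. So phase two is universally truthful.

If $p$ is not large, the expected welfare is $\sum_iv_i([m])/(2p)\ge\mathrm{OPT}/(2p)$ for every transcript. If $p$ is large, changing any other message to $t_i(v)$ raises the expected utility of $i\in P$ by exactly $v_i([m])/(2p)>0$. So in every coarse correlated equilibrium, all members of $P$ send their targets. The heads branch then gives the welfare bound. ∎

Since $\rho(p,m,C)\le1+(m/C)^{1/3}$ for every $p$, we obtain the following.

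**Corollary 1.** *For monotone submodular bidders, there is an a priori learnable value-query interpolation mechanism with one first-phase bit per bidder, no payments, and price of anarchy $O(m^{1/3})$ at coarse correlated equilibria. Its second phase is universally truthful and runs in polynomial time.*

The equilibrium is easy to learn. Suppose the game of part 2 is played $T$ times with fixed valuations and $p$ large, and that each bidder $i$ has regret at most $\eta T\,v_i([m])$. Each member of $P$ then misses her target in at most $2p\eta T$ rounds. So the advice is correct in all but a $2p^2\eta$ fraction of the rounds. Multiplicative weights achieves $\eta=O(\sqrt{C/T})$ in expectation, so $O(n^4C)$ rounds suffice for the welfare guarantee up to a constant factor.

Like any impartial rule, the second phase leaves bidders indifferent among many reports. In part 1, randomization removes this indifference at the cost of a factor of 2. With probability $1/2$, replace the mechanism by an offer of a uniformly random bundle to a uniformly random bidder at an exponentially distributed price. Every false valuation then has strictly lower expected utility than the true one.

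## 5 Lower Bounds

This section shows that Theorem 2 is optimal, and identifies two restrictions under which the square-root barrier returns.

**Theorem 3.** *Consider any $(C,Q)$-mechanism for $n$ monotone submodular bidders, and let $\lambda=\log(6m^3(Q+1))$. In each case below, there is a product distribution over additive profiles with positive item values on which $\mathbb E[\mathrm{OPT}]/\mathbb E[\mathrm{welfare}]$ satisfies the stated bound.*

1. *However the transcript is chosen, the ratio is $\Omega\big(\min\{n,\sqrt{m/(nC+\lambda)}\}\big)$.*
2. *If strategies are private, the ratio is $\Omega\big(\min\{n,\sqrt{m/(C+\lambda)}\}\big)$.*
3. *If every phase-two mechanism is MIR, then however the transcript is chosen, the ratio is $\Omega\big(\min\{n,\sqrt{m/\lambda},\,m/(nC)\}\big)$.*

Call a valuation *polar* if it is additive with item values in $\{1/m,1\}$. The next lemma is a form of Dobzinski's structured-submenu argument [Dob11]. Appendix A gives a proof that needs no assumption of individual rationality.

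**Lemma 4.** *Fix a deterministic truthful mechanism making at most $Q$ value queries, a bidder $i$, and $v_{-i}$. As $v_i$ ranges over polar valuations, bidder $i$ receives at most $2^\lambda$ different bundles.*

The hard distribution also follows [Dob11]. For $k\le n$, define $\mathcal D_k$ as follows. Each bidder $i\le k$ draws a set $X_i$ containing each item independently with probability $1/k$. For $i>k$, let $X_i=\emptyset$. Bidder $i$ values items in $X_i$ at $1$ and all other items at $1/m$. Then $\mathbb E[\mathrm{OPT}]\ge(1-1/e)m\ge m/2$, and every allocation $A$ has welfare at most $1+\sum_{i\le k}|A_i\cap X_i|$.

**Lemma 5.** *Let $1\le\mu\le m$ and $k=\min\{n,\lfloor\sqrt{m/\mu}\rfloor\}$. Let $A$ be any deterministic allocation rule on polar profiles. Suppose that, for every $i$ and $v_{-i}$, the bundle $A_i(v)$ takes at most $2^\mu$ values as $v_i$ varies. Then $A$ has expected welfare at most $4m/k$ on $\mathcal D_k$.*

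*Proof.* Fix $i\le k$ and $v_{-i}$, and let $\mathcal F$ be the family of bundles that $i$ can receive. For each fixed set $S$,
$$\mathbb E\big[2^{|S\cap X_i|}\big]=(1+1/k)^{|S|}\le2^{2|S|/k}.$$
By Jensen's inequality,
$$\mathbb E\Big[\max_{S\in\mathcal F}\big(|S\cap X_i|-2|S|/k\big)\Big]\le\log\sum_{S\in\mathcal F}\mathbb E\big[2^{|S\cap X_i|-2|S|/k}\big]\le\mu.$$
Averaging over $v_{-i}$ gives $\mathbb E|A_i\cap X_i|\le2\,\mathbb E|A_i|/k+\mu$. The bundles are disjoint, so the expected welfare is at most $1+2m/k+k\mu\le4m/k$. ∎

*Proof of Theorem 3.* Fix the designer's coins. The bounds below hold for every fixing, and hence on average. Each part applies Lemma 5 with some $\mu$. If that $\mu$ exceeds $m$, the claim is trivial, because every ratio is at least 1.

**Part 1.** Let $A(v)$ be the best allocation produced on $v$ by any of the at most $2^{nC}$ phase-two mechanisms. By Lemma 4, $A$ satisfies the hypothesis of Lemma 5 with $\mu=nC+\lambda$. So the ratio is at least $k/8$.

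**Part 2.** Fix the bidders' randomness as well, and let $A(v)$ be the final allocation. Given $v_{-i}$, the transcript is determined by the bits that bidder $i$ sends. So at most $2^C$ transcripts arise as $v_i$ varies. Apply Lemma 5 with $\mu=C+\lambda$.

**Part 3.** Take $k$ from Lemma 5 with $\mu=\lambda$. For a phase-two mechanism with range $\mathcal H$, let
$$Z_{\mathcal H}=\max_{A\in\mathcal H}\sum_{i\le k}|A_i\cap X_i|.$$
The welfare of this mechanism lies between $Z_{\mathcal H}$ and $Z_{\mathcal H}+1$. Lemmas 4 and 5 therefore give $\mathbb E Z_{\mathcal H}\le4m/k$.

We use the self-bounding inequality of [BLM00]. Let $Z\ge0$ be a function of independent variables. Suppose that for each index $a$ there is a function $Z_a$ not depending on variable $a$, such that $0\le Z-Z_a\le1$ and $\sum_a(Z-Z_a)\le Z$. Then $\mathbb E e^{sZ}\le\exp((e^s-1)\mathbb EZ)$ for all $s\ge0$.

Here the variables are the indicators of the events $j\in X_i$, and $Z_a$ is obtained by setting indicator $a$ to zero. Doing so lowers $Z_{\mathcal H}$ by at most 1. It has no effect unless $a$ is one of the $Z_{\mathcal H}$ pairs $(i,j)$ counted by a fixed maximizing allocation. The hypotheses thus hold, and $\mathbb E\,2^{Z_{\mathcal H}}\le e^{4m/k}$.

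There are at most $2^{nC}$ ranges, so Jensen's inequality gives $\mathbb E\max_{\mathcal H}Z_{\mathcal H}\le nC+6m/k$. The expected welfare is at most $nC+7m/k$, and the ratio is $\Omega(\min\{k,m/(nC)\})$. ∎

**Corollary 2.** *For monotone submodular bidders, the optimal price of anarchy and the optimal price of stability of $(C,\mathrm{poly}(n,m))$-mechanisms at coarse correlated equilibria are both $\Theta(\rho(n,m,C))$. For $C\le m$, their worst case over $n$ is $\Theta((m/C)^{1/3})$.*

*Proof.* The upper bound is Theorem 2. For the lower bound, apply part 1 of Theorem 3 with the best transcript for each profile. By averaging, some single profile has the stated ratio under every equilibrium.

Here $\lambda=O(\log n+\log m)$. If $nC\ge\log m$, then $\lambda=O(nC)$, and the bound is $\Omega(\rho)$ because ratios are at least 1. If $nC<\log m$, then $\sqrt{m/(nC+\lambda)}=\Omega(\sqrt{m/\log m})=\Omega(n)$, so the bound is $\Omega(n)$. For the last statement, take $n=\lceil(m/C)^{1/3}\rceil$. ∎

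Taking $n=\lceil\sqrt{m/(C+\log m)}\rceil$ in parts 2 and 3 of Theorem 3 gives the following.

**Corollary 3.** *For monotone submodular bidders and $(C,\mathrm{poly}(n,m))$-mechanisms, each of the following is $\Omega(\sqrt{m/(C+\log m)})$ in the worst case over $n$:*

- *the approximation ratio with private strategies;*
- *the price of stability at Bayes–Nash equilibria with independent priors;*
- *the complete-information price of stability, if the second phase is MIR.*

For polynomially bounded integer values, which include the hard instances after scaling, these bounds cannot be improved by more than a logarithmic factor using communication arguments alone. Indeed, suppose values have $w=O(\log m)$ bits and $C\ge w$. The bidders can draw a public seed and run the greedy algorithm of Lemma 1 in phase one, sending $bw$ bits each. Phase two outputs the resulting allocation. This gives approximation ratio $O(1+\sqrt{mw/C})$ with private strategies and an MIR second phase.

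## References

[AFG+11] G. Aggarwal, A. Fiat, A. V. Goldberg, J. D. Hartline, N. Immorlica, M. Sudan. Derandomization of auctions. *Games and Economic Behavior*, 2011.

[AFPT11] N. Alon, F. Fischer, A. D. Procaccia, M. Tennenholtz. Sum of us: strategyproof selection from the selectors. *TARK*, 2011.

[AM92] D. Abreu, H. Matsushima. Virtual implementation in iteratively undominated strategies: complete information. *Econometrica*, 1992.

[BLM00] S. Boucheron, G. Lugosi, P. Massart. A sharp concentration inequality with applications. *Random Structures & Algorithms*, 2000.

[BMW16] M. Braverman, J. Mao, S. M. Weinberg. Interpolating between truthful and non-truthful mechanisms for combinatorial auctions. *SODA*, 2016. arXiv:1511.02831.

[CMT08] G. de Clippel, H. Moulin, N. Tideman. Impartial division of a dollar. *Journal of Economic Theory*, 2008.

[CTW20] L. Cai, C. Thomas, S. M. Weinberg. Implementation in advised strategies: welfare guarantees from posted-price mechanisms when demand queries are NP-hard. *ITCS*, 2020.

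[CW79] J. L. Carter, M. N. Wegman. Universal classes of hash functions. *Journal of Computer and System Sciences*, 1979.

[DMSW15] N. Devanur, J. Morgenstern, V. Syrgkanis, S. M. Weinberg. Simple auctions with simple strategies. *EC*, 2015.

[Dob11] S. Dobzinski. An impossibility result for truthful combinatorial auctions with submodular valuations. *STOC*, 2011. arXiv:1011.1830.

[DV16] S. Dobzinski, J. Vondrák. Impossibility results for truthful combinatorial auctions with submodular valuations. *Journal of the ACM*, 2016.

[FFMR16] M. Feldman, O. Friedler, J. Morgenstern, G. Reiner. Simple mechanisms for agents with complements. *EC*, 2016. arXiv:1603.07939.

[LLN06] B. Lehmann, D. Lehmann, N. Nisan. Combinatorial auctions with decreasing marginal utilities. *Games and Economic Behavior*, 2006.

[Mas99] E. Maskin. Nash equilibrium and welfare optimality. *Review of Economic Studies*, 1999.

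[QW24] F. V. Qiu, S. M. Weinberg. Settling the communication complexity of VCG-based mechanisms for all approximation guarantees. *STOC*, 2024. arXiv:2404.00831.

[Rou14] T. Roughgarden. Barriers to near-optimal equilibria. *FOCS*, 2014.

[RS26] A. Rubinstein, S. Singla. Improved combinatorial auctions with and without samples. arXiv:2610.17517, 2026.

[Vac26] F. Vaccari. Market tallies: minimal information for efficient trade. arXiv:2607.19140, 2026.

## A Omitted Proofs from Section 5

**Proof overview.** Following [Dob11], we sort the bundles into $O(m^3)$ classes of equal size and nearly equal price. Within a class, any one bundle can be made the bidder's unique favorite by changing a single value of a submodular function. The mechanism must therefore query all but one of the bundles in the class.

*Proof of Lemma 4.* Let $\mathcal R$ be the family of bundles that $i$ can obtain against $v_{-i}$. By truthfulness, each $T\in\mathcal R$ has a single price $\pi(T)$, and $i$ always receives a maximizer of $v_i(T)-\pi(T)$ over $\mathcal R$.

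Let $\mathcal F\subseteq\mathcal R$ be the bundles obtained by polar valuations. A polar valuation is at most $m$ on every set, and all its marginal values are at least $1/m$. So for $S\in\mathcal F$ and $T\in\mathcal R$,
$$\pi(T)\ge\pi(S)-m,\qquad\text{and}\qquad\pi(T)\ge\pi(S)+1/m\ \text{ if }T\supsetneq S.\tag{1}$$

In particular, the prices of $\mathcal F$ lie in an interval of length $m$. Sort $\mathcal F$ into classes by bundle size and by price, using half-open price intervals of length $1/(2m)$. There are at most $(m+1)(2m^2+1)\le6m^3$ classes. It suffices to show that each class $\mathcal S$ has at most $Q+1$ members. We may assume $|\mathcal S|\ge2$, so its members are nonempty.

Let $H=2^m(m+1)$. For $\mathcal T\subseteq\mathcal S$, define $v^{\mathcal T}=H-\Delta$, where
$$\Delta(T)=\begin{cases}H\,2^{-|T|}&\text{if }T\text{ contains no member of }\mathcal S,\\ 1/(2m)&\text{if }T\in\mathcal S\setminus\mathcal T,\\ 0&\text{otherwise.}\end{cases}$$
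Then $v^{\mathcal T}(\emptyset)=0$, and $0\le\Delta(T)\le H2^{-|T|}$ for all $T$. To check monotonicity and submodularity, take a set $T$ and an item $j\notin T$.

- If $T$ contains no member of $\mathcal S$, the marginal value of $j$ at $T$ is at least $H2^{-|T|-1}$. At any $T'\supsetneq T$, it is at most $\Delta(T')\le H2^{-|T|-1}$.
- If $T$ contains a member of $\mathcal S$, then $\Delta$ vanishes on all proper supersets of $T$. So the marginal value of $j$ is nonnegative at $T$ and zero at any $T'\supsetneq T$.

Now fix $S\in\mathcal S$ and take $\mathcal T=\{S\}$, so that $\Delta(S)=0$. We claim that $S$ is the unique minimizer of $\Delta+\pi$ on $\mathcal R$. Let $T\in\mathcal R$ with $T\ne S$.

- If $T$ contains no member of $\mathcal S$, then (1) gives $\Delta(T)+\pi(T)\ge(m+1)+\pi(S)-m>\pi(S)$.
- If $T\in\mathcal S$, then $\Delta(T)+\pi(T)=1/(2m)+\pi(T)>\pi(S)$.
- If $T\supsetneq S'$ for some $S'\in\mathcal S$, then (1) gives $\pi(T)\ge\pi(S')+1/m>\pi(S)$.

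So the mechanism gives $S$ to bidder $i$ when her valuation is $v^{\{S\}}$.

Finally, run the mechanism with $v_i=v^{\emptyset}$. This valuation differs from $v^{\{S\}}$ only on the set $S$. If the run does not query $v_i(S)$, it coincides with the run on $v^{\{S\}}$, and therefore gives bidder $i$ the bundle $S$. This can happen for at most one $S\in\mathcal S$. Hence $|\mathcal S|\le Q+1$. ∎
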